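# On the Separation Power of Transform Learning for NMF: An Oracle Inequality and an Asymptotic Factor of Two in Resolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing guarantees for non-negative matrix factorization with transform learning (TL-NMF) assume that one orthogonal transform diagonalizes all frame covariances. We drop this assumption and bound the separation error itself. Consider a known number of uncorrelated sources, each sometimes heard alone, and let the regularization constant exceed a multiple of the best masking error achievable in any orthogonal basis. Then every global minimizer of the expected objective attains that error up to a dimension-free factor and a spectral tail term, provided the resulting bound is small. We also determine what learning gains in resolution. For notes with boundedly many partials, of amplitudes bounded below and $d$ frequency bins apart, the best fixed orthogonal transform has worst-case error $e^{-(\pi+o(1))d}$ per frame, even with oracle masks. Here $d$ is large but small relative to the frame length. With a suitable window, TL-NMF achieves $e^{-(2\pi+o(1))d}$, and no adaptive orthogonal transform does better. For almost all pitches, this rate is also attained on most frames of a single, sufficiently long recording.**

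***Index Terms*—NMF, transform learning, source separation, oracle inequality, time-frequency resolution.**

## I. Introduction

Many single-channel separation methods apply an orthogonal transform to windowed frames and share each coefficient between the sources by means of masks. Components that are close in frequency then fall on the same coefficients, unless the frames are made longer. Transform-learning NMF (TL-NMF) [1] seeks to ease this trade-off by estimating the transform together with a non-negative factorization of the spectrogram. Independent low-rank tensor analysis (ILRTA) [2] follows a related route.

Zhang, Soubies and Févotte [3] proved that TL-NMF identifies row-spaces of the true transform when the frame covariances are exactly jointly diagonalizable. Their later comparison with joint diagonalization [4] uses the same model. They also observed a clear gain over the discrete cosine transform (DCT) on two harmonic notes, but left the analysis of such signals open, because windowed notes with arbitrary frequencies need not admit a true transform. Two questions thus remain. Does maximizing the likelihood still produce a transform that separates? If so, how much resolution can be gained?

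This work addresses both. Section II compares TL-NMF with the best orthogonal transform for arbitrary source covariances (Theorem 1). Section III gives the sharp error exponents of fixed and adaptive transforms for harmonic notes, and shows that TL-NMF attains the adaptive one (Theorem 2). These results concern global minimizers of the expected objective, as in [3]. Theorem 3 treats a single recording.

Perturbation analyses of joint diagonalization, such as [5], describe how a diagonalizer moves near an exact solution, rather than the separation error. Oracle masks have been used to benchmark given transforms, frame lengths and libraries of bases [6]–[9]. Our lower bounds cover all windows and all orthogonal transforms. The closest ideas come from quantum detection. There, an optimal receiver doubles the error exponent of homodyne detection for two known coherent states [10], and adapted modes improve spectral resolution [11]. We also borrow symmetric orthogonalization [12] and the Dolph–Chebyshev window [13].

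*Notations:* The $m$-th row of $\mathbf\Phi$, written as a column, is $\boldsymbol\phi_m$. The Frobenius norm is $\|\cdot\|_F$, and $T_k$ is the Chebyshev polynomial of degree $k$. For a sequence $u$, we set $\hat u(\xi)=\sum_t u(t)e^{\mathrm i\xi t}$. We write $f(s)=s-1-\log s\ge0$, so that $f(x/y)$ is the Itakura-Saito divergence.

## II. Transform Learning Without a True Transform

### A. Source Model and Masking

We observe frames $\mathbf y_n=\sum_{i=1}^I\mathbf y_n^{(i)}\in\mathbb R^M$, $1\le n\le N$, with $I\ge2$ sources. Following [3], [4], TL-NMF minimizes

$$c_\epsilon(\mathbf\Phi,\mathbf W,\mathbf H)=\sum_{m,n}\left(\frac{\mathbb E\langle\boldsymbol\phi_m,\mathbf y_n\rangle^2+\epsilon}{[\mathbf{WH}]_{mn}+\epsilon}+\log([\mathbf{WH}]_{mn}+\epsilon)\right)\tag{1}$$

over orthogonal $\mathbf\Phi$, $\mathbf W\in\mathbb R_+^{M\times I}$ and $\mathbf H\in\mathbb R_+^{I\times N}$, where $\epsilon>0$. The factorization rank is thus the number of sources.

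Masks are numbers $g^{(i)}_{mn}\ge0$ with $\sum_ig^{(i)}_{mn}=1$. Their error in frame $n$ is

$$\mathcal E_n=\sum_i\mathbb E\,\big\|\mathbf\Phi^\intercal\mathrm{Diag}(\mathbf g_n^{(i)})\mathbf\Phi\mathbf y_n-\mathbf y_n^{(i)}\big\|^2 .\tag{2}$$

TL-NMF uses the Wiener masks $g^{(i)}_{mn}=w_{mi}h_{in}/[\mathbf{WH}]_{mn}$, set to $1/I$ if the denominator vanishes. Bounds on its error are understood after one relabeling of the components, common to all frames.

We make two assumptions, with constants $\kappa,\tau\in(0,1]$.

* **(A1)** The sources are centered and mutually uncorrelated in each frame. Moreover, $\mathbb E(\mathbf y_n^{(i)}\mathbf y_n^{(i)\intercal})=\bar h_{in}\mathbf C_i$ with $\operatorname{tr}\mathbf C_i=1$ and $0\le\bar h_{in}\le1$.
* **(A2)** Each source $i$ has at least $\tau N$ *solo* frames, in which $\bar h_{in}\ge\kappa$ and $\bar h_{jn}=0$ for $j\ne i$.

The positive semidefinite matrices $\mathbf C_i$ need not commute, and the positions of the solo frames are unknown.

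Call a frame *full* if $\bar h_{in}=1$ for all $i$. Our benchmark $\mathcal E^\star$ is the smallest error in a full frame, over all orthogonal transforms and all deterministic masks chosen with knowledge of the $\mathbf C_i$. We also define the leakage

$$\eta(\mathbf\Phi)=\sum_m\Big(\sum_i\boldsymbol\phi_m^\intercal\mathbf C_i\boldsymbol\phi_m-\max_i\boldsymbol\phi_m^\intercal\mathbf C_i\boldsymbol\phi_m\Big),\qquad\eta=\min_{\mathbf\Phi}\eta(\mathbf\Phi),$$

and the misallocated energy

$$D_n=\sum_{m,i}(1-g^{(i)}_{mn})\,\bar h_{in}\,\boldsymbol\phi_m^\intercal\mathbf C_i\boldsymbol\phi_m .$$

**Lemma 1.** *Under (A1), deterministic masks satisfy $\mathcal E_n\le2D_n$, and $\mathcal E_n\ge\eta(\mathbf\Phi)/2$ in a full frame. Moreover, $\eta/2\le\mathcal E^\star\le2\eta$.*

Lemma 1 is proved in Appendix A.

### B. Oracle Inequality

Let $\mathrm{tail}(\lambda)$ be the sum of all eigenvalues of $\mathbf C_1,\dots,\mathbf C_I$ that do not exceed $\lambda$.

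**Theorem 1.** *Assume (A1), (A2), $\epsilon\ge4\eta/\tau$, and*

$$\Lambda:=\frac{16\,\eta}{\kappa\tau}+\mathrm{tail}\Big(\frac{24\,\epsilon}{\kappa}\Big)<\frac12 .$$

*For every global minimizer of $c_\epsilon$, there are disjoint sets of rows $B_1,\dots,B_I$ such that*

$$\sum_i\sum_{m\notin B_i}\boldsymbol\phi_m^\intercal\mathbf C_i\boldsymbol\phi_m\le\Lambda.\tag{3}$$

*In every frame, its Wiener masks satisfy $D_n\le4\Lambda$, and hence*

$$\mathcal E_n\le8\Lambda\le\frac{256}{\kappa\tau}\,\mathcal E^\star+8\,\mathrm{tail}\Big(\frac{24\,\epsilon}{\kappa}\Big).\tag{4}$$

Theorem 1 is proved in Appendix B. Inequality (3) is an approximate form of the row-space identifiability of [3]. Inequality (4) also accounts for the non-uniqueness of $\mathbf W$ and $\mathbf H$.

The tail vanishes when all nonzero eigenvalues exceed $24\epsilon/\kappa$. TL-NMF is then within a factor of the oracle that depends on neither $M$ nor the ranks. Without any spectral gap, the choice $\epsilon=4\eta/\tau>0$ gives $\Lambda\le(16+96r)\eta/(\kappa\tau)$, where $r=\sum_i\operatorname{rank}\mathbf C_i$.

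In [3], [4], the constant $\epsilon$ serves to avoid singularities. It turns out to matter statistically too: some lower bound on $\epsilon$ is necessary.

**Proposition 1.** *For each $\rho\in(0,1/2)$, there are four rank-one sources in $\mathbb R^5$ satisfying (A1)–(A2) with $\kappa=1$, $\tau=1/5$ and $\mathcal E^\star\le24\rho^2$, for which any choice of global minimizers gives $\liminf_{\epsilon\to0}\mathcal E_n\ge\rho$ in a full frame.*

The example is constructed in Appendix C.

## III. Resolution in Unsupervised Source Separation

### A. Harmonic Notes

A window is a vector $\mathbf a\in\mathbb R_+^M$ of unit norm, indexed by $t=0,\dots,M-1$. We take the notes of [3], with envelopes that are constant within a frame:

$$\mathbf y_n^{(i)}(t)=\bar h_{in}^{1/2}\,a(t)\sum_{k=1}^{R_i}\beta_{ik}\cos\big(k(\alpha_it+\theta_{in})\big),\qquad\sum_k\frac{\beta_{ik}^2}{2}=1.\tag{5}$$

The phases are uniform and independent across notes. Distinct partials are then uncorrelated, and (A1) holds.

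Fix $R\ge2$ and $\beta_0\in(0,1]$. For $0<\Delta\le\pi/3$, let $\mathcal H(\Delta)$ be the class of mixtures of at least two notes such that:

* there are at most $R$ partials in total, and all $\beta_{ik}\ge\beta_0$;
* the frequencies $k\alpha_i$ lie in $[\Delta/2,\pi-\Delta/2]$ and are pairwise at least $\Delta$ apart.

Measured in Fourier bins, the gap is $d=M\Delta/(2\pi)$.

As in [3], the window is chosen before the mixture is known. We compare two minimax errors in a full frame:

$$\mathcal E_{\rm fix}=\inf_{\mathbf a,\mathbf\Phi}\ \sup_{\mathcal H(\Delta)}\ \inf_{\mathbf g}\ \mathcal E_n,\qquad\mathcal E_{\rm ada}=\inf_{\mathbf a}\ \sup_{\mathcal H(\Delta)}\ \inf_{\mathbf\Phi,\mathbf g}\ \mathcal E_n .$$

The innermost choices may depend on the realizations of the individual sources. Thus $\mathcal E_{\rm fix}$ bounds the performance of every mask estimator in a fixed orthogonal basis, however it is trained.

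The relevant feature of a window is the sidelobe level of its square,

$$\sigma(\mathbf a)=\max_{\Delta\le\xi\le2\pi-\Delta}\big|\widehat{a^2}(\xi)\big| .$$

The following lemma is essentially due to Dolph [13]. Appendix D recalls a proof.

**Lemma 2.** *The minimum of $\sigma(\mathbf a)$ over windows is $\sigma_*=1/T_{M-1}(\sec(\Delta/2))$. It is attained by a window $\mathbf a_*$.*

### B. Fixed Versus Learnt Transforms

**Theorem 2.**

*(a) For every window, some mixture in $\mathcal H(\Delta)$ has error at least $\sigma(\mathbf a)^2/16$ in a full frame, for every realization-dependent choice of transform and masks.*

*Conversely, fix $0<\epsilon\le\kappa\beta_0^2/200$. Suppose that $\sigma(\mathbf a)$ is below a positive threshold depending only on $R,\kappa,\tau,\epsilon$. For every mixture in $\mathcal H(\Delta)$ satisfying (A2), every global minimizer of $c_\epsilon$ then has*

$$\mathcal E_n\le\frac{1024R^2}{\kappa\tau}\,\sigma(\mathbf a)^2\quad\text{for all }n.$$

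*(b) As $d\to\infty$ and $\Delta\to0$,*

$$\mathcal E_{\rm fix}=e^{-(\pi+o(1))d},\qquad\mathcal E_{\rm ada}=e^{-(2\pi+o(1))d}.\tag{6}$$

*The first rate is attained by the DCT with a suitable window and binary masks. Under (A2), the second is attained by TL-NMF with the window $\mathbf a_*$ and $\epsilon$ as in (a).*

*(c) Let $\mathcal S(\Delta)$ be the class of pairs of unit-power sources, each a finite sum of sinusoids with independent uniform phases and frequencies in $[\Delta/2,\pi-\Delta/2]$. The gap $\Delta$ is now required only between different sources. In the same limit,*

$$\inf_{\mathbf a}\sup_{\mathcal S(\Delta)}\mathcal E^\star=e^{-(\pi+o(1))d}.$$

Theorem 2 is proved in Appendix E. By (6), each bin of separation is asymptotically worth 13.6 dB with a fixed transform and 27.3 dB with a learnt one. Equivalently, TL-NMF reaches a given small error with frames half as long, and orthogonal masking cannot go further. Part (c) shows that the gain comes from the sparsity of the spectra. The lower bound on $\mathcal E_{\rm fix}$ also holds for complex unitary transforms, such as the discrete Fourier transform.

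*Overlap-add:* The factor two persists in the time domain for a sustained chord with unit hop and constant deterministic masks. Overlap-add with synthesis window $\mathbf a$ then applies to the mixture the filter with response

$$\sum_mg_m^{(i)}\Big|\sum_t\phi_m(t)a(t)e^{\mathrm i\omega t}\Big|^2 .$$

If a partial of power $P$ loses a fraction $x$ of this response to the other sources, it contributes $Px$ to $D_n$, and between $Px^2$ and $2Px^2$ to the time-domain error. On $\mathcal H(\Delta)$, that error is therefore of order $D_n^2$. Our upper bounds are proved for $D_n$, and $D_n\ge\mathcal E_n/2$. The two exponents thus become $2\pi$ and $4\pi$.

### C. A Single Recording

We now take the frames to be deterministic, so that the expectations in (1) and (2) disappear. Let $\mathbf\Pi_1,\dots,\mathbf\Pi_I$ be nonzero, mutually orthogonal projectors of total rank $r$, and set $\mathbf\Pi_A=\sum_{i\in A}\mathbf\Pi_i$. The frames are divided into *transient* frames and classes $\mathcal N_A$, where $A\subset\{1,\dots,I\}$ is the set of active sources.

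* **(B1)** For $n\in\mathcal N_A$, we have $\mathbf y_n^{(i)}=\mathbf s_n^{(i)}+\mathbf z_n^{(i)}$ with $\sum_i\|\mathbf z_n^{(i)}\|\le\sqrt\epsilon$. Here $\mathbf s_n^{(i)}$ lies in the range of $\mathbf\Pi_i$, has norm at most one, and vanishes if $i\notin A$.
* **(B2)** Each $\mathcal N_{\{i\}}$ has at least $\tau N$ frames. There are at most $N/(M\log(M/\epsilon))$ transient frames, each of norm at most $r$.
* **(B3)** With $\mathbf s_n=\sum_i\mathbf s_n^{(i)}$, for each nonempty class and all $\|\mathbf u\|^2\le1/\epsilon$,
$$\frac1{|\mathcal N_A|}\sum_{n\in\mathcal N_A}\log(1+\langle\mathbf u,\mathbf s_n\rangle^2)\ge\log(1+\kappa\|\mathbf\Pi_A\mathbf u\|^2).$$

Condition (B3) asks that the frames explore the active subspaces.

**Theorem 3.** *For each $\zeta\in(0,1)$, there are $\epsilon_0,C>0$ depending only on $r,\kappa,\tau,\zeta$ with the following property. If (B1)–(B3) hold with $\epsilon\le\epsilon_0$, then every global minimizer of $c_\epsilon$ satisfies $\mathcal E_n\le C\epsilon$ on all but at most $\zeta N$ of the non-transient frames.*

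**Corollary 1.** *Consider one recording*

$$y(t)=\sum_i\chi_i(t)\sum_k\beta_{ik}\cos(k(\alpha_it+\theta_i))$$

*of a mixture in $\mathcal H(\Delta)$, with arbitrary phases. Assume that the $\chi_i\in\{0,1\}$ are constant on each of a fixed number of segments, and that each note is alone throughout at least $\tau N$ frames. Use the window $\mathbf a_*$, a hop $\ell$, and $\epsilon=(2R)^4\sigma_*^2$. Suppose that $1$ and the $\ell\alpha_i/(2\pi)$ are rationally independent, which holds for almost all pitches.*

*For each $\zeta\in(0,1)$, there are $d_0$ and $C$, depending only on $R,\beta_0,\tau,\zeta$, such that the following holds. If $d\ge d_0$ and all segments are long enough, every global minimizer has $\mathcal E_n\le C\sigma_*^2$ on all but at most $\zeta N$ of the frames contained in a segment.*

These two results are proved in Appendices F and G. Overlapping frames are allowed. The required segment length may depend on all the parameters, including $M$ and the pitches.

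## IV. Conclusion

Under the conditions of Theorem 1, the TL-NMF likelihood selects a nearly optimal separating basis even when no transform diagonalizes the sources. For harmonic notes, this asymptotically doubles the frequency resolution, which is the most that orthogonal masking allows.

Our results concern global minimizers and do not show that a particular algorithm reaches them. The constants are not optimized, and those of Theorem 3 grow quickly with $r$. The results also require $\epsilon$ to be at least of the order of the oracle error, so they do not cover the very small value used in the experiment of [3]. Non-orthogonal transforms, as in ILRTA [2], escape our lower bounds and are a natural next step.

## Appendix

### A. Proof of Lemma 1

Drop the index $n$ and set $v_{mj}=\bar h_j\boldsymbol\phi_m^\intercal\mathbf C_j\boldsymbol\phi_m$. Since the sources are uncorrelated,

$$\mathcal E=\sum_{m,j}v_{mj}\Big[(1-g_m^{(j)})^2+\sum_{i\ne j}(g_m^{(i)})^2\Big].$$

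The bracket is at most $2(1-g_m^{(j)})$, which gives $\mathcal E\le2D$.

For each $m$, select an index with the largest mask. For any other index $j$, the bracket is at least $(1-g_m^{(j)})^2+(g_m^{(j)})^2\ge1/2$. Hence $\mathcal E\ge\eta(\mathbf\Phi)/2$ in a full frame. Finally, assigning each row to its strongest source gives $D=\eta(\mathbf\Phi)$. □

### B. Proof of Theorem 1

Set $\bar w_{mi}=\boldsymbol\phi_m^\intercal\mathbf C_i\boldsymbol\phi_m$ and $\mathbf A_n=\epsilon\mathbf I+\sum_i\bar h_{in}\mathbf C_i$. As in [3], for each $\mathbf\Phi$ the objective is minimized exactly when $\mathbf{WH}=\bar{\mathbf W}\bar{\mathbf H}$, and this is feasible. A global minimizer therefore satisfies this equality, and its transform minimizes the joint-diagonalization criterion [14]

$$\sum_nJ_n(\mathbf\Phi),\qquad J_n(\mathbf\Phi)=\sum_m\log(\boldsymbol\phi_m^\intercal\mathbf A_n\boldsymbol\phi_m)-\log\det\mathbf A_n\ge0 .$$

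*Step 1: A separating basis has a high likelihood.* Group the rows of a minimizer of $\eta(\cdot)$ by strongest source. This yields orthogonal projectors with $\sum_i\mathbf\Pi_i=\mathbf I$ and $\sum_i\operatorname{tr}((\mathbf I-\mathbf\Pi_i)\mathbf C_i)=\eta$. Let $\mathbf\Phi_0$ consist of orthonormal bases of their ranges, made of eigenvectors of the matrices $\mathbf\Pi_i\mathbf C_i\mathbf\Pi_i$.

Fix $n$ and form the block rows

$$\mathbf X=\big[\bar h_{in}^{1/2}\mathbf\Pi_i\mathbf C_i^{1/2}\big]_i,\qquad\mathbf Z=\big[\bar h_{in}^{1/2}(\mathbf I-\mathbf\Pi_i)\mathbf C_i^{1/2}\big]_i ,$$

so that $\|\mathbf Z\|_F^2\le\eta$. Put $\mathbf X_s=\mathbf X+s\mathbf Z$ and $\mathbf B_s=\epsilon\mathbf I+\mathbf X_s\mathbf X_s^\intercal$. Then $\mathbf B_1=\mathbf A_n$, and $\mathbf B_0\succeq\epsilon\mathbf I$ is diagonal in the basis $\mathbf\Phi_0$.

In that basis, the diagonal entries of $\mathbf B_1-\mathbf B_0$ are non-negative and sum to at most $\eta$. With $F(s)=\log\det\mathbf B_s$, this gives

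$$J_n(\mathbf\Phi_0)\le\eta/\epsilon+F(0)-F(1).$$

Since $\mathbf B_0$ commutes with each $\mathbf\Pi_i$, we have $F'(0)=2\operatorname{tr}(\mathbf B_0^{-1}\mathbf X\mathbf Z^\intercal)=0$. The matrix $\mathbf B_s^{-1/2}\mathbf X_s$ has operator norm at most one, so

$$\begin{aligned}F''(s)&=2\|\mathbf B_s^{-1/2}\mathbf Z\|_F^2-\|\mathbf B_s^{-1/2}(\mathbf Z\mathbf X_s^\intercal+\mathbf X_s\mathbf Z^\intercal)\mathbf B_s^{-1/2}\|_F^2\\&\ge-2\|\mathbf B_s^{-1/2}\mathbf Z\|_F^2\ge-2\eta/\epsilon .\end{aligned}$$

Hence $J_n(\mathbf\Phi_0)\le2\eta/\epsilon$.

From now on, $\mathbf\Phi$ is the transform of a global minimizer, so $\sum_nJ_n\le2N\eta/\epsilon$. Let $n_i$ be the solo frame of source $i$ with the smallest $J_n$. By (A2),

$$\sum_iJ_{n_i}\le\frac{2\eta}{\tau\epsilon}\le\frac12 .\tag{7}$$

*Step 2: A basis with a high likelihood separates.* The sets $B_i=\{m:\|\mathbf\Pi_i\boldsymbol\phi_m\|^2>1/2\}$ are disjoint. Fix $i$, and write $\mathbf A=\mathbf A_{n_i}$ and $A_m=\boldsymbol\phi_m^\intercal\mathbf A\boldsymbol\phi_m$. Hadamard's inequality, applied to $\mathbf\Phi\mathbf A\mathbf\Phi^\intercal$ with row and column $m$ removed, gives

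$$A_m\cdot\boldsymbol\phi_m^\intercal\mathbf A^{-1}\boldsymbol\phi_m\le e^{J_{n_i}}\le e^{1/2}.$$

Let $m\notin B_i$ and $\boldsymbol\psi=(\mathbf I-\mathbf\Pi_i)\boldsymbol\phi_m$. Then $\|\boldsymbol\psi\|^2\ge1/2$ and $\boldsymbol\psi^\intercal\mathbf A\boldsymbol\psi\le(\epsilon+\eta)\|\boldsymbol\psi\|^2$. By the Cauchy–Schwarz inequality,

$$\boldsymbol\phi_m^\intercal\mathbf A^{-1}\boldsymbol\phi_m\ge\frac{\|\boldsymbol\psi\|^4}{\boldsymbol\psi^\intercal\mathbf A\boldsymbol\psi}\ge\frac1{2(\epsilon+\eta)}.$$

Since $\tau\le1/2$, we have $\eta\le\epsilon/8$. It follows that $A_m\le4\epsilon$ for all $m\notin B_i$.

Let $(\lambda_j,\mathbf u_j)$ be the eigenpairs of $\mathbf C_i$, and set $x_j=\epsilon+\bar h_{in_i}\lambda_j$. The matrix $(\langle\boldsymbol\phi_m,\mathbf u_j\rangle^2)$ is doubly stochastic and $A_m=\sum_j\langle\boldsymbol\phi_m,\mathbf u_j\rangle^2x_j$. Therefore

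$$J_{n_i}=\sum_{m,j}\langle\boldsymbol\phi_m,\mathbf u_j\rangle^2f(x_j/A_m).$$

If $m\notin B_i$ and $\lambda_j>24\epsilon/\kappa$, then $x_j/A_m\ge6$. As $f(s)\ge s/2$ for $s\ge6$, we get $f(x_j/A_m)\ge\kappa\lambda_j/(8\epsilon)$. Thus

$$L_i:=\sum_{m\notin B_i}\bar w_{mi}\le\frac{8\epsilon}\kappa J_{n_i}+\sum_{\lambda_j\le24\epsilon/\kappa}\lambda_j .$$

Summing over $i$ and using (7) proves (3).

*Step 3: Every optimal factorization gives good masks.* Normalize the columns of $\mathbf W$ to sum to one. A zero column is replaced by any such column, with a zero row in $\mathbf H$. This leaves the masks unchanged.

The columns $n_i$ of $\mathbf{WH}=\bar{\mathbf W}\bar{\mathbf H}$ show that $\bar{\mathbf W}=\mathbf{WT}$ for some $\mathbf T\in\mathbb R_+^{I\times I}$. The columns of $\mathbf T$ sum to one, because those of $\bar{\mathbf W}$ do.

Say that $k$ is *attached* to $i$ if $\sum_{m\in B_i}w_{mk}>1/2$. Each $k$ is attached to at most one $i$. From $L_i=\sum_kt_{ki}\sum_{m\notin B_i}w_{mk}$, we obtain

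$$\sum_{k\text{ not attached to }i}t_{ki}\le2L_i<1 .$$

So each $i$ has an attached component, and attachment is a bijection. Relabel it as the identity. Then $\sum_{k\ne i}t_{ki}\le2L_i$.

The matrix $(\sum_{m\in B_i}w_{mk})_{ik}$ is strictly diagonally dominant by columns. Hence $\mathbf W$ has full column rank, and $\mathbf H=\mathbf T\bar{\mathbf H}$. In particular, $h_{kn}\le\sum_it_{ki}$.

For $m\in B_i$, we have $(1-g^{(i)}_{mn})\bar w_{mi}\bar h_{in}\le\sum_{k\ne i}w_{mk}h_{kn}$. Also, $t_{kk}\sum_{m\notin B_k}w_{mk}\le L_k$. Consequently,

$$D_n\le\sum_iL_i+\sum_kh_{kn}\sum_{m\notin B_k}w_{mk}\le2\sum_iL_i+\sum_i\sum_{k\ne i}t_{ki}\le4\Lambda .$$

Lemma 1 now gives (4). □

### C. Proof of Proposition 1

Take $\mathbf C_i=\mathbf u_i\mathbf u_i^\intercal$ with $\mathbf u_i=\sqrt{1-\rho}\,\mathbf e_i+\sqrt\rho\,\mathbf e_5$ for $i\le4$. Use four solo frames of level one and one full frame.

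We use symmetric orthogonalization [12]. If $\mathbf G=\mathbf U^\intercal\mathbf U$ is invertible, then $\mathbf Q=\mathbf U\mathbf G^{-1/2}$ has orthonormal columns and

$$\|\mathbf U-\mathbf Q\|_F=\|\mathbf G^{1/2}-\mathbf I\|_F\le\|\mathbf G-\mathbf I\|_F.\tag{8}$$

With $\mathbf U=[\mathbf u_1,\dots,\mathbf u_4]$, this gives $\eta\le12\rho^2$, so $\mathcal E^\star\le24\rho^2$.

An optimal transform minimizes $\sum_{m,n}\log(1+[\bar{\mathbf W}\bar{\mathbf H}]_{mn}/\epsilon)$. For the identity transform, $\bar{\mathbf W}\bar{\mathbf H}$ has 13 nonzero entries. Comparing the coefficients of $\log(1/\epsilon)$ shows that any limit point $\mathbf\Phi$ of minimizers, as $\epsilon\to0$, yields at most 13 nonzero entries.

Suppose that $\eta(\mathbf\Phi)<2\rho<1$. Put $x_{mi}=\langle\boldsymbol\phi_m,\mathbf u_i\rangle$, and partition the rows into sets $B_i$ by strongest source.

* Each column $i$ has a nonzero entry in $B_i$. This gives four entries.
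* For $i<j$, we have $\sum_mx_{mi}x_{mj}=\rho$, and the rows outside $B_i\cup B_j$ contribute at most $\eta(\mathbf\Phi)/2<\rho$. So column $j$ has a nonzero entry in $B_i$, or column $i$ has one in $B_j$. This gives six further entries.
* The full frame contributes at least four more.

The total is at least 14, a contradiction. Hence $\eta(\mathbf\Phi)\ge2\rho$ at every limit point. The continuity of $\eta(\cdot)$ and Lemma 1 conclude the proof. □

### D. Proof of Lemma 2

The real part of $e^{-\mathrm i(M-1)\xi/2}\,\widehat{a^2}(\xi)$ is a polynomial of degree at most $M-1$ in $x=\cos(\xi/2)$. It equals one at $x=1$ and is bounded by $\sigma(\mathbf a)$ for $|x|\le\cos(\Delta/2)$. The extremal growth property of Chebyshev polynomials gives $\sigma(\mathbf a)\ge\sigma_*$.

For equality, define a sequence $u$ of length $M$ and sum one by

$$\hat u(\xi)=\sigma_*\,e^{\mathrm i(M-1)\xi/2}\,T_{M-1}\big(\sec(\Delta/2)\cos(\xi/2)\big).$$

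The operator $x\,\mathrm d/\mathrm dx$ has a non-negative matrix in the basis $(T_k)$, since differentiation and multiplication by $x$ both do. The same is true of its exponentials, the dilations $p(x)\mapsto p(x_0x)$ with $x_0\ge1$. As $T_k(\cos(\xi/2))=\cos(k\xi/2)$, we get $u\ge0$. Take $\mathbf a_*=\sqrt u$. □

We will use that $T_k(\sec x)=\cosh(k\int_0^x\sec s\,\mathrm ds)\ge e^{kx}/2$. In particular, $\sigma_*=e^{-(\pi+o(1))d}$ in the limit of Theorem 2.

### E. Proof of Theorem 2

*1) Lower bound for adaptive transforms.* Take two pure tones $\mathbf y(t)=\sqrt2a(t)\cos(\omega t+\theta)$ and $\mathbf y'(t)=\sqrt2a(t)\cos(\omega't+\theta')$. Their estimates have the form $\mathbf y+\mathbf v$ and $\mathbf y'-\mathbf v$. The inner product of the estimates is $\sum_mg_m(1-g_m)\langle\boldsymbol\phi_m,\mathbf y+\mathbf y'\rangle^2\ge0$. Hence

$$-\langle\mathbf y,\mathbf y'\rangle\le\|\mathbf v\|\,\|\mathbf y'-\mathbf y\|\le\sqrt8\,\|\mathbf v\| .$$

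The law of $\langle\mathbf y,\mathbf y'\rangle$ is symmetric, so

$$\mathcal E_n=2\,\mathbb E\|\mathbf v\|^2\ge\frac{\mathbb E\langle\mathbf y,\mathbf y'\rangle^2}8=\frac{|\widehat{a^2}(\omega-\omega')|^2+|\widehat{a^2}(\omega+\omega')|^2}{16}.$$

Let $\xi\in[\Delta,\pi]$ attain $\sigma(\mathbf a)$ and set $\omega'=\Delta/2$. Take $\omega=\xi+\Delta/2$ if $\xi\le\pi-\Delta$, and $\omega=\xi-\Delta/2$ otherwise. This pair belongs to $\mathcal H(\Delta)$ and has $\mathcal E_n\ge\sigma(\mathbf a)^2/16$.

*2) Upper bound for TL-NMF.* Write $\sigma=\sigma(\mathbf a)$. Let $\mathbf U=[\mathbf U_1,\dots,\mathbf U_I]$ collect the $r\le2R$ vectors $\sqrt2a(t)\cos(k\alpha_it)$ and $\sqrt2a(t)\sin(k\alpha_it)$. Then $\mathbf C_i=\mathbf U_i\mathbf D_i\mathbf U_i^\intercal$, where $\mathbf D_i$ is diagonal with entries $\beta_{ik}^2/4\in[\beta_0^2/4,1/2]$.

By the product-to-sum formulas, all entries of $\mathbf U^\intercal\mathbf U-\mathbf I$ are at most $2\sigma$ in modulus. Assume $4r\sigma\le1$. Then (8) gives

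$$\|\mathbf U-\mathbf Q\|_F\le2r\sigma.\tag{9}$$

Completing $\mathbf Q$ to an orthonormal basis yields $\eta\le2r^2\sigma^2\le8R^2\sigma^2$. The nonzero eigenvalues of $\mathbf C_i$ are at least $\beta_0^2/8>24\epsilon/\kappa$, so the tail vanishes. For small $\sigma$, Theorem 1 applies and proves (a). Together with Lemmas 1 and 2, these bounds also give the rate of $\mathcal E_{\rm ada}$ and its attainment by TL-NMF.

*3) An overlap inequality.* Fix any window and any orthogonal or unitary transform. Let $p_m(\omega)$ be the mean squared modulus of the $m$-th coefficient of $\sqrt2a(t)\cos(\omega t+\theta)$. The $p_m$ are non-negative trigonometric polynomials of degree less than $M$, and $\sum_mp_m=1$.

We show that they cannot switch too quickly across a gap. The argument builds a dual certificate for approximating the sign function, a problem whose sharp rate is known [15].

Fix $\gamma\in(0,1)$ and set

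$$\delta=\frac\Delta2,\quad\nu=(1+\gamma)M,\quad q=\lceil3\pi d\rceil,\quad b=\frac{\gamma M}q,\quad j_0=\Big\lceil\frac{e\nu}{\pi b}\Big\rceil .$$

Define a taper and nodes by

$$S(\xi)=\Big(\frac{\sin b\xi}{b\xi}\Big)^q,\qquad\xi_j=\sqrt{\delta^2+\big((j-\tfrac12)\pi/\nu\big)^2},\quad j\ge1 .$$

We have $j_0=O(d/\gamma)$ and $\xi_{j_0}=O(\Delta/\gamma)$. For small $\Delta$, the frequencies $\pi/2\pm\xi_j$ with $j\le j_0$ are therefore admissible. Those on opposite sides of $\pi/2$ are at least $\Delta$ apart.

Put $P_m(\xi)=p_m(\pi/2+\xi)$ and

$$K_m(\xi)=\frac{P_m(\xi)S(\xi)}{\cos\big(\nu\sqrt{\xi^2-\delta^2}\big)} .$$

The denominator is entire. Its zeros $\pm\xi_j$ are simple, and its derivative there has modulus at least $\nu$.

Consider the circles $|\xi|=k\pi/\nu$ for large integers $k$. There, $\nu\sqrt{\xi^2-\delta^2}=\pm\nu\xi+O(1/|\xi|)$ stays away from the zeros of the cosine. The denominator is thus at least a constant times $e^{\nu|\operatorname{Im}\xi|}$ in modulus, and $K_m=O(|\xi|^{-q})$. Closing the imaginary axis to the right or to the left gives, for either sign,

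$$\Big|\int_{\mathbb R}K_m(\mathrm iy)\,\mathrm dy\Big|\le\frac{2\pi}\nu\sum_{j\ge1}|S(\xi_j)|\,P_m(\pm\xi_j).$$

On the other hand, $\sum_mP_m\equiv1$ and $S(\mathrm iy)\ge1$, so

$$\sum_m\int_{\mathbb R}K_m(\mathrm iy)\,\mathrm dy\ge\int_{\mathbb R}e^{-\nu(\delta+|y|)}\,\mathrm dy=\frac2\nu e^{-\nu\delta}.$$

For $j>j_0$, we have $b\xi_j\ge e(j-1)/j_0$, which gives $\sum_{j>j_0}|S(\xi_j)|\le2j_0e^{-q}$. This is negligible compared with $e^{-\nu\delta}=e^{-(1+\gamma)\pi d}$. We bound the terms $j>j_0$ using $\sum_mP_m=1$, and the others using $|S(\xi_j)|\le1$. For large $d$, uniformly in the window and the transform, we obtain

$$\sum_m\min\Big(\sum_{j\le j_0}P_m(\xi_j),\ \sum_{j\le j_0}P_m(-\xi_j)\Big)\ge\frac{e^{-(1+\gamma)\pi d}}{2\pi}.\tag{10}$$

*4) Lower bounds for fixed transforms and dense spectra.* For non-negative numbers, $\min(\sum_jx_j,\sum_kx'_k)\le\sum_{j,k}\min(x_j,x'_k)$. By (10), some pair $\omega=\pi/2+\xi_j$, $\omega'=\pi/2-\xi_k$ with $j,k\le j_0$ therefore satisfies

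$$\sum_m\min(p_m(\omega),p_m(\omega'))\ge\frac{e^{-(1+\gamma)\pi d}}{2\pi j_0^2}.\tag{11}$$

Let $x,x'$ be the $m$-th coefficients of these two tones. The variable $|x|^2-p_m(\omega)$ is a sinusoid in $2\theta$, so it is non-negative with probability at least $1/2$. The same holds independently for $x'$, and shifting $\theta'$ by $\pi$ changes the sign of $x'$. With probability at least $1/8$, we thus have

$$|x|^2\ge p_m(\omega),\qquad|x'|^2\ge p_m(\omega'),\qquad\operatorname{Re}(x\overline{x'})\le0 .$$

On this event, any mask $g\in[0,1]$ incurs an error

$$2|(1-g)x-gx'|^2\ge\min(p_m(\omega),p_m(\omega')).$$

Hence $\mathcal E_{\rm fix}$ is at least one eighth of the right side of (11). Since $\gamma$ is arbitrary, the lower bound in (6) follows.

For (c), let one source spread its power equally over the frequencies $\pi/2+\xi_j$, $j\le j_0$, and the other over the $\pi/2-\xi_j$. These sources do not depend on the transform, and the left side of (10) equals $j_0\,\eta(\mathbf\Phi)$. Lemma 1 gives the lower bound.

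*5) Upper bound for the DCT.* Let $\ell=\lceil M/d\rceil$. Let $u$ be the sequence of Appendix D for length $M-\ell+1$ and gap $\Delta/2$. Its sidelobe level $\sigma_1$ satisfies $\sigma_1^2\le4e^{-(M-\ell)\Delta/2}=O(e^{-\pi d})$.

Let $v$ be the constant sequence of length $\ell$ and sum one, and take $\mathbf a=(u*v)/\|u*v\|$. Since $u*v$ has length $M$ and sum one, $\|u*v\|^2\ge1/M$. Hence $|\hat a|^2\le M\sigma_1^2|\hat v|^2$ at distance at least $\Delta/2$ from $2\pi\mathbb Z$.

The type-IV DCT has atoms $\sqrt{2/M}\cos(\omega_m(t+\frac12))$, with $\omega_m=\pi(m-\frac12)/M$. It satisfies

$$p_m(\omega)\le\frac{|\hat a(\omega-\omega_m)|^2+|\hat a(\omega+\omega_m)|^2}M .$$

Assign each atom to the source that owns the nearest partial. A partial at $\omega$ then loses only atoms with $|\omega-\omega_m|\ge\Delta/2$. For these, $\omega+\omega_m$ is also at distance at least $\Delta/2$ from $2\pi\mathbb Z$.

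The points $\pm\omega_m$ form a uniform grid of size $2M$. By Parseval's identity, the lost fraction of the energy is at most $\sigma_1^2\cdot2M/\ell=O(de^{-\pi d})$. Thus $D_n=O(Ide^{-\pi d})$. Only gaps between different sources were used, so Lemma 1 completes both (b) and (c). □

### F. Proof of Theorem 3

Constants $c,C>0$ depend only on $r,\kappa,\tau,\zeta$ and may change from line to line. We take $\epsilon$ small in terms of them. Put $x_{mn}=\langle\boldsymbol\phi_m,\mathbf y_n\rangle$, $v_{mn}=[\mathbf{WH}]_{mn}$ and $r_A=\operatorname{rank}\mathbf\Pi_A$. Up to an additive constant common to all $(\mathbf\Phi,\mathbf W,\mathbf H)$, frame $n$ contributes to (1) the non-negative cost

$$\sum_m\log\Big(1+\frac{x_{mn}^2}\epsilon\Big)+F_n,\qquad F_n=\sum_mf\Big(\frac{x_{mn}^2+\epsilon}{v_{mn}+\epsilon}\Big).$$

This cost is at most $\sum_m[x_{mn}^2/(v_{mn}+\epsilon)+\log(1+v_{mn}/\epsilon)]$.

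*Step 1: A competitor.* Take a basis adapted to the $\mathbf\Pi_i$. Set $w_{mi}=1$ on the rows in the range of $\mathbf\Pi_i$, and $w_{mi}=\epsilon/M$ elsewhere.

For $n\in\mathcal N_A$, let $\mathbf h_n$ be the indicator vector of $A$. By (B1), the active rows cost at most $r_A\log(1/\epsilon)+C$, and all other rows together cost at most $1+I$. For a transient frame, take $\mathbf h_n=(M/\epsilon,0,\dots,0)$, which costs at most $CM\log(M/\epsilon)$. By (B2), the optimal total cost is at most

$$\sum_A|\mathcal N_A|\,r_A\log(1/\epsilon)+CN.\tag{12}$$

*Step 2: The transform.* Consider a global minimizer. The inequality $1+s^2/2\le(1+(s+z)^2)(1+z^2)$ and (B1) give, on non-transient frames,

$$\sum_m\log\Big(1+\frac{x_{mn}^2}\epsilon\Big)\ge\sum_m\log\Big(1+\frac{\langle\boldsymbol\phi_m,\mathbf s_n\rangle^2}{2\epsilon}\Big)-1 .$$

Set $\mu=\kappa/(2\epsilon)$ and $\psi(p)=\log(1+\mu p)-p\log(1+\mu)$, which is non-negative on $[0,1]$. Apply (B3) with $\mathbf u=\boldsymbol\phi_m/\sqrt{2\epsilon}$, use $\sum_m\|\mathbf\Pi_A\boldsymbol\phi_m\|^2=r_A$, and compare with (12). The terms in $\log(1/\epsilon)$ cancel, leaving

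$$\sum_A|\mathcal N_A|\sum_m\psi(\|\mathbf\Pi_A\boldsymbol\phi_m\|^2)+\sum_nF_n\le CN.\tag{13}$$

For $p\le1/2$ and $\mu\ge4$, concavity and $(1+\mu/2)^3\ge(1+\mu)^2$ give

$$\log(1+\mu p)\ge2p\log(1+\mu/2)\ge\tfrac43p\log(1+\mu).$$

Hence $\psi(p)\ge\frac14\log(1+\mu p)$ in this range.

Define the disjoint sets $B_i=\{m:\|\mathbf\Pi_i\boldsymbol\phi_m\|^2>1/2\}$, which contain at most $2r$ rows in total. By (13), (B2) and the subadditivity of $\log(1+\cdot)$, we have $\sum_{m\notin B_i}\|\mathbf\Pi_i\boldsymbol\phi_m\|^2\le C\epsilon$. So each $B_i$ is nonempty, and on every non-transient frame

$$\sum_{m\notin B_i}\langle\boldsymbol\phi_m,\mathbf y_n^{(i)}\rangle^2\le C\epsilon.\tag{14}$$

*Step 3: The dictionary.* Let $m\in B_i$. By (B3) with $\mathbf u=\boldsymbol\phi_m/\sqrt\epsilon$, the non-negative quantity $\log[2/(\epsilon+\langle\boldsymbol\phi_m,\mathbf s_n\rangle^2)]$ has mean at most $\log(4/\kappa)$ over $\mathcal N_{\{i\}}$. By (13), the mean of $F_n$ over this class is at most $C$.

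Summing these at most $2r+1$ quantities, we find $n_i\in\mathcal N_{\{i\}}$ at which all of them are at most $C$. Then $x_{mn_i}^2\ge c$ on $B_i$, while $x_{mn_i}^2\le C\epsilon$ off $B_i$ by (14) and (B1). Any bound $F_n\le C$ implies

$$c(x_{mn}^2+\epsilon)\le v_{mn}+\epsilon\le C(x_{mn}^2+\epsilon)\quad\text{for all }m.\tag{15}$$

Therefore $v_{mn_i}\ge c$ on $B_i$, and $v_{mn_i}\le C\epsilon$ off $B_i$.

For $m\in B_i$, choose a component $k(m)$ with $w_{mk(m)}h_{k(m)n_i}\ge c/I$. Suppose that rows $m\in B_i$ and $m'\in B_j$, with $i\ne j$, had the same component $k$. Then both $w_{m'k}/w_{mk}$ and its inverse would be at most $C\epsilon$, which is impossible. The $I$ nonempty sets $k(B_i)$ are thus disjoint, and so they are singletons. After relabeling, and scaling so that $h_{in_i}=1$,

$$w_{mi}\ge c\ \text{ for }m\in B_i,\qquad w_{mi}\le C\epsilon\ \text{ for }m\notin B_i.\tag{16}$$

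*Step 4: The masks.* By (13) and Markov's inequality, (15) holds on all but at most $\zeta N$ frames. Consider such a frame that is not transient. By (15) and (16), $h_{in}\le C$ for all $i$. For $m\notin B_i$, it follows that

$$(g_{mn}^{(i)}x_{mn})^2\le Cg_{mn}^{(i)}(v_{mn}+\epsilon)\le C(w_{mi}h_{in}+\epsilon)\le C\epsilon .$$

With (14), this bounds by $C\epsilon$ the squared error of source $i$ on the at most $2r$ rows of $\bigcup_{j\ne i}B_j$. On $B_i$, its error is minus the sum of the errors of the other sources, which have just been bounded. On the remaining rows, every source has total energy at most $C\epsilon$ by (14). Hence $\mathcal E_n\le C\epsilon$. □

### G. Proof of Corollary 1

Declare transient the frames that are not contained in a segment. Their number stays bounded as the segments grow, and their norm is at most $\sum_{i,k}\beta_{ik}\le r$, where $r=2\sum_iR_i$. So (B2) holds for long segments.

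In the notation of (9), an active note gives $\mathbf y_n^{(i)}=\mathbf U_i\mathbf c_i(\theta_i+n\ell\alpha_i)$. Here $\mathbf c_i(\theta)$ is the unit vector with entries $\beta_{ik}\cos(k\theta)/\sqrt2$ and $-\beta_{ik}\sin(k\theta)/\sqrt2$. Define $\mathbf s_n^{(i)}$ by replacing $\mathbf U_i$ with the corresponding block $\mathbf Q_i$ of $\mathbf Q$, and set $\mathbf\Pi_i=\mathbf Q_i\mathbf Q_i^\intercal$. By (9), $\sum_i\|\mathbf z_n^{(i)}\|\le r^2\sigma_*\le\sqrt\epsilon$, which gives (B1).

For (B3), consider the trigonometric polynomial $P_{\mathbf u}(\boldsymbol\theta)=\sum_{i\in A}\langle\mathbf u,\mathbf Q_i\mathbf c_i(\theta_i)\rangle$, and let $\int$ denote the mean over the torus. We have $\int P_{\mathbf u}^2\ge\beta_0^2\|\mathbf\Pi_A\mathbf u\|^2/4$.

Mahler's inequality [16] states that the sum of the moduli of the coefficients of a polynomial $P$ is at most $2^s\exp\int\log|P|$, where $s$ is the sum of its partial degrees. After multiplication by a monomial in the $e^{\mathrm i\theta_i}$, it applies to $P_{\mathbf u}$ with $s\le r$. By the convexity of $t\mapsto\log(1+e^t)$,

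$$\int\log(1+P_{\mathbf u}^2)\ge\log(1+2\kappa\|\mathbf\Pi_A\mathbf u\|^2),\qquad2\kappa=4^{-r-1}\beta_0^2 .$$

It suffices to consider nonzero $\mathbf u$ in the range of $\mathbf\Pi_A$ with $\|\mathbf u\|^2\le1/\epsilon$. The functions $\log(1+P_{\mathbf u}^2)/\|\mathbf u\|^2$ are uniformly bounded and uniformly Lipschitz in $\boldsymbol\theta$. By Weyl's equidistribution theorem, their averages over a run of consecutive frames converge to their means as the run grows. The convergence is uniform in $\mathbf u$ and in the initial phases.

Finally, the margin $[\log(1+2\kappa\|\mathbf u\|^2)-\log(1+\kappa\|\mathbf u\|^2)]/\|\mathbf u\|^2$ is bounded away from zero on this set. Hence (B3) holds for long segments. For large $d$, we have $\epsilon\le\epsilon_0$, and Theorem 3 applies. □
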